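# BROWNIAN PROCESSES WITH FEW NOISES FOR MONTE CARLO INTEGRATION ON THE CLASSICAL COMPACT GROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Haar integrals on a compact Lie group $G$ can be computed as time averages of Riemannian Brownian motion, which is driven by $\dim G$ scalar noises. This paper asks how many noises are needed to match its accuracy, at equal total intensity, when $G$ is $SO(n)$, $SU(n)$ or $Sp(n)$. For $0<\epsilon\le 1/2$ and $n$ large in terms of $\epsilon$, it shows that order $\epsilon^{-2}$ noises are necessary and sufficient to reproduce the asymptotic variance of every square integrable $f$ to within $\epsilon\operatorname{Var}f$. The same accuracy is reached by a random walk whose step size does not depend on $n$. For all $n\ge5$, a number of noises bounded by an absolute constant attains exactly the largest possible spectral gap.

*Keywords:* Monte Carlo; Compact Lie group; Sub-Laplacian; Asymptotic variance; Spectral gap

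*2020 Mathematics Subject Classification:* Primary 60J60; Secondary 65C05, 22E30

## 1. Introduction

### 1.1. Full and reduced noise

This paper concerns the amount of noise needed to integrate a function on a compact Lie group of high dimension. Throughout, $G$ is $SO(n)$, $SU(n)$ or $Sp(n)$, with $n\ge5$ and Haar probability $\mu$. Its Lie algebra $\mathfrak g$ is simple, of dimension $d\asymp n^2$.

Said and Manton [1], following Piccioni and Scarlatti [2], approximate $\bar f=\int f\,d\mu$ by $\hat f_T=T^{-1}\int_0^Tf(W_t)\,dt$, where

$$dW_t=\sum_{i=1}^q X_i^L(W_t)\circ dB^i_t. \tag{1}$$

The $X_i^L$ are left invariant vector fields and the noises $B^i$ are independent real Brownian motions. Convergence only requires the $X_i$ to generate $\mathfrak g$, so $q$ may be as small as $2$. In [1], the consumption of random numbers is named as a drawback of other samplers, and the choice of the $X_i$ is left free. This suggests a question. *How many noises does (1) need in order to integrate every function as accurately as Riemannian Brownian motion, which uses $d$ of them?*

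The comparison is made at equal total intensity. Let $0<\epsilon\le1/2$ and let $n$ be large in terms of $\epsilon$. Then $C\epsilon^{-2}$ noises suffice to bring the asymptotic variance of every $f\in L^2(\mu)$ within $\epsilon\operatorname{Var}f$ of its Riemannian value (Proposition 7). Fewer than $\epsilon^{-2}/145$ do not (Proposition 2). It follows that boundedly many noises attain the optimal spectral gap exactly (Proposition 8). An additive error is unavoidable: a multiplicative bound for all $f$ would make the generator elliptic, forcing $q\ge d$.

The closest earlier result is due to Anshu, Balasubramanian, Haferkamp, Harrow and Tan [3]. Building on Kassabov [4] and Baer and Haah [5], they show that the groups $SU(n)$ are expanders with boundedly many generators. Logarithms of these generators give a process (1) whose gap is at least a fixed small fraction of the optimum.

That theorem is used below, but the present question needs two further things. Low eigenvalues must be matched up to an error of order $\epsilon$, rather than up to a factor. Also, rapidly oscillating functions have Riemannian variance close to zero. The generator must therefore be at least of order $1/\epsilon$ on all representations of high degree, uniformly in $n$.

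Estimates specific to high frequencies are known on a fixed group [6]. Li [7] obtains one, uniformly in the dimension, for brickwall quantum circuits, whose number of random parameters is unbounded. At a fixed low degree, the error $q^{-1/2}$ for $q$ random generators is familiar from quantum expanders [8, 9]. The order $\epsilon^{-2}$ parallels the spectral sparsification of graphs [10].

### 1.2. Designs and their variance

The group acts on $V=\mathbb R^n$, $\mathbb C^n$ or $\mathbb H^n$, regarded as a real Euclidean space of dimension $N$. Give $\mathfrak g$ the norm $|Y|^2=N^{-1}\operatorname{tr}(Y^TY)$ and an orthonormal basis $(E_\alpha)$. For operators, $\|\cdot\|$ is the operator norm. The letters $c,C$ denote positive absolute constants, which may change from line to line.

A *design* is a tuple $X=(X_1,\dots,X_q)$ in $\mathfrak g$. The covariance matrix allowed in [1] can be absorbed into the $X_i$. Put $R(X)=\sum_iX_i^TX_i$. Scaling $X$ only changes the speed of $W$, so designs are compared under one of two conditions, the second of which implies the first.

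**(N1)** $\sum_i|X_i|^2=1$.

**(N2)** $R(X)=I$.

Riemannian Brownian motion corresponds to the *full design* $X^\circ=(d^{-1/2}E_\alpha)_\alpha$, which satisfies (N2) by Schur's lemma.

Representations are finite dimensional and unitary, and the same letter denotes a representation and its derivative. Put

$$H_\pi(X)=-\sum_i\pi(X_i)^2\ \ge0. \tag{2}$$

The operator $H_\pi(X^\circ)$ is the Casimir operator. It is a scalar $\kappa_\pi>0$ for $\pi$ in the set $\operatorname{Irr}_+(G)$ of nontrivial irreducible representations. The generator $\mathcal D=\frac12\sum_i(X_i^L)^2$ acts on the matrix elements of $\pi$ through $-\frac12H_\pi(X)$. As $\mathfrak g$ is simple, $X$ generates $\mathfrak g$ exactly when $H_\pi(X)$ is invertible for all $\pi\in\operatorname{Irr}_+(G)$.

In that case, for stationary $W$ and real $f\in L^2(\mu)$,

$$\sigma_X^2(f)=\lim_{T\to\infty}T\operatorname{Var}\hat f_T=2\big\langle f-\bar f,(-\mathcal D)^{-1}(f-\bar f)\big\rangle. \tag{3}$$

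For smooth $f$, this is the variance in the central limit theorem [1, Proposition 6], where the factor $2$ is omitted. Write $\sigma_\circ^2$ for the variance of the full design. By the Peter–Weyl theorem,

$$\operatorname{err}(X):=\sup_f\frac{|\sigma_X^2(f)-\sigma_\circ^2(f)|}{\operatorname{Var}f}=4\sup_{\pi\in\operatorname{Irr}_+(G)}\big\|H_\pi(X)^{-1}-\kappa_\pi^{-1}\big\|. \tag{4}$$

Set $\operatorname{err}(X)=\infty$ if $X$ does not generate $\mathfrak g$.

Let $H^{(k)}(X)$ be the operator (2) on $V_{\mathbb C}^{\otimes k}$, and let $Y^{(a)}$ denote $Y$ acting on the $a$th factor. The Cauchy–Schwarz inequality gives

$$\|H^{(k)}(X)\|\le k^2\|R(X)\|. \tag{5}$$

The *degree* of $\pi$ is the least $k$ for which $\pi$ occurs in $V_{\mathbb C}^{\otimes k}$. The following standard facts relate it to $\kappa_\pi$.

**Proposition 1.** *If $\pi\in\operatorname{Irr}_+(G)$ has degree $k$, then $\kappa_\pi\ge k/2$. For fixed $k$, $\kappa_\pi=k+O(1/n)$.*

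*Proof.* Let $\lambda$ be the highest weight. For $SU(n)$, shift it so that $\lambda_{\lceil n/2\rceil}=0$, and let $\bar\lambda$ be its mean. Then $k=\sum_i|\lambda_i|$ and, by [11],

$$\kappa_\pi=\begin{cases}\frac1{n-1}\sum_i\lambda_i(\lambda_i+n-2i)&\text{for }SO(n),\\[2pt] \frac n{n^2-1}\Big[\sum_i(\lambda_i-\bar\lambda)^2+\sum_{i<j}(\lambda_i-\lambda_j)\Big]&\text{for }SU(n),\\[2pt] \frac1{2n+1}\sum_i\lambda_i(\lambda_i+2n+2-2i)&\text{for }Sp(n).\end{cases}$$

The asymptotic statement follows. For $SO(n)$ and $Sp(n)$, the inequality follows from $\lambda_i^2\ge|\lambda_i|$ and Chebyshev's sum inequality. For $SU(n)$, each level set $\{i:\pm\lambda_i\ge t\}$, with $t\ge1$ an integer, has size $s\le n/2$. It contributes $s$ to $k$ and $s(n-s)\ge sn/2$ to the second sum. ∎

## 2. The lower bound

Proposition 2 shows that the full design is the natural benchmark, and limits how well few noises can imitate it.

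**Proposition 2.** *Let $X$ have $q$ noises and satisfy (N1). Its spectral gap is at most that of $X^\circ$. If $\operatorname{err}(X)\le\epsilon\le1/2$, then*

$$\frac1q\le\frac1d+144\,\epsilon^2. \tag{6}$$

*Proof.* The invariant form $-\operatorname{tr}\pi(Y)^2$ is proportional to $|Y|^2$. The eigenvalues of $H_\pi(X)$ therefore have mean $\kappa_\pi$, which proves the first claim.

By (5), the nontrivial constituents of $V_{\mathbb C}$ and $V_{\mathbb C}^{\otimes2}$ have $\kappa_\pi\le4$. For these, (4) gives $H_\pi(X)\le8$ and then $\|H_\pi(X)-\kappa_\pi\|\le8\epsilon$. Now

$$H^{(1)}=R,\qquad H^{(2)}=R\otimes I+I\otimes R-2\Phi,\qquad\Phi(X)=\sum_iX_i\otimes X_i.$$

Hence $\|\Phi(X)-\Phi(X^\circ)\|\le12\epsilon$.

Write $\Phi(X)=\sum\Sigma_{\alpha\beta}E_\alpha\otimes E_\beta$. The matrix $\Sigma$ is positive semidefinite, with trace $1$ and rank at most $q$. The $E_\alpha\otimes E_\beta$ are orthonormal for the normalised Hilbert–Schmidt norm, which is at most the operator norm. Thus

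$$144\,\epsilon^2\ge\operatorname{tr}(\Sigma-I/d)^2=\operatorname{tr}\Sigma^2-\frac1d\ge\frac1q-\frac1d.\qquad∎$$

## 3. Representations of low degree

A Gaussian design with $p$ noises is accurate up to degree of order $p$. The proof uses the decoupling method of Pisier [9] and an inequality of Haagerup and Thorbjørnsen [12], in the form of [13, Corollary 4.5].

To state the latter, let $\Xi_i$ be independent $N\times N$ matrices with independent complex Gaussian entries of variance $1/N$. For skew-Hermitian matrices $b_i$ of size at most $e^N$,

$$\mathbb E\Big\|\sum_i\Xi_i\otimes b_i\Big\|\le C\Big\|\sum_ib_i^*b_i\Big\|^{1/2}. \tag{7}$$

If the $b_i$ have size $N$, the same bound holds for $\sum_i\Xi_ib_i$, which has the law of $\Xi_1(\sum_ib_i^*b_i)^{1/2}$.

**Proposition 3.** *There is an absolute constant $C_1\ge1$ with the following property. For each $p\ge1$ and all $n$ large in terms of $p$, some design $X$ with $p$ noises satisfies*

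$$\|H_\pi(X)-\kappa_\pi\|\le C_1k^{3/2}p^{-1/2} \tag{8}$$

*for every $\pi\in\operatorname{Irr}_+(G)$ of degree $k\le p$.*

*Proof.* Let $X_i=(pd)^{-1/2}\sum_\alpha g_{i\alpha}E_\alpha$, with independent standard Gaussian $g_{i\alpha}$. Then $\mathbb EH^{(k)}(X)=H^{(k)}(X^\circ)$. By Proposition 1, this has norm at most $2k$ for $k\le p$ and large $n$. Put

$$\Delta_k=\|H^{(k)}(X)-H^{(k)}(X^\circ)\|,\qquad M_k=\max_{j\le k}\mathbb E\|H^{(j)}(X)\|.$$

One may realise $X_i$ as $\beta p^{-1/2}$ times the orthogonal projection of $\operatorname{Re}\Xi_i$ on $\mathfrak g$, where $\beta^2=2N^2/d\le16$. Then $X_i=\beta p^{-1/2}\mathbb E[\Xi_i\mid X]$. By Jensen's inequality, both forms of (7) hold for the $X_i$, with $Cp^{-1/2}$ in place of $C$.

Let $S_i=\sum_{a\le k}X_i^{(a)}$, and let primes denote an independent copy. The pair $(S\pm S')/\sqrt2$ has the law of $(S,S')$, so

$$\mathbb E\Delta_k\le\mathbb E\Big\|\sum_i(S_i^2-S_i'^2)\Big\|\le2\,\mathbb E\Big\|\sum_iS_iS_i'\Big\|.$$

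Expand the last operator as

$$\sum_{a\le k}\Big[\sum_i(X_iX_i')^{(a)}+\sum_iX_i^{(a)}\sum_{b\ne a}X_i'^{(b)}\Big].$$

Condition on $X'$ and apply the two forms of (7), which is allowed once $p\log N\le N$. This yields

$$\mathbb E\Delta_k\le Ckp^{-1/2}M_k^{1/2}.$$

For $k\le p$, it follows that $M_k\le2k+C(kM_k)^{1/2}$. Hence $M_k\le Ck$ and $\mathbb E\Delta_k\le Ck^{3/2}p^{-1/2}$.

As a function of the $g_{i\alpha}$, $\Delta_k$ has gradient at most $C_p(N/d)^{1/2}\max_i\|X_i\|$, where $C_p$ depends only on $p$. Also $\mathbb E\max_i\|X_i\|^2\le M_1\le C$. The Gaussian Poincaré inequality gives $\operatorname{Var}\Delta_k\to0$ as $n\to\infty$. So (8) holds for all $k\le p$ at once, with probability tending to one. ∎

## 4. Representations of high degree

This section constructs, for large $n$, a design with $O(m)$ noises and $R\le I$, such that $H_\pi\ge cm$ whenever $\kappa_\pi\ge Cm$. The noises are placed on $m$ orthogonal blocks. Their contributions to $\|R\|$ do not accumulate. Their contributions to $H_\pi$ do, provided each vector is moved by many block subgroups. Propositions 4 and 5 supply this, first for bounded degree and then for large $\kappa_\pi$.

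In 4.1 and 4.2, $G=SU(m\ell)$ acts on $\mathbb C^m\otimes\mathbb C^\ell$, with $\ell\ge6$ even. For a unit vector $e\in\mathbb C^m$, let $G_e\cong SU(\ell)$ be the subgroup acting only on the block $e\otimes\mathbb C^\ell$. In a representation of $G$, let $\Pi_e$ be the orthogonal projection on the $G_e$-invariant vectors. These projections commute as $e$ runs through an orthonormal basis.

Given a sequence of Hilbert spaces, $\mathcal Q$ will denote the $C^*$-algebra of bounded sequences of operators, modulo those tending to zero in norm. The norm in $\mathcal Q$ is the upper limit of the norms.

### 4.1. An uncertainty principle for blocks

Let $\mathcal B_2$ be the standard basis of $\mathbb C^m$ and $\mathcal B_3$ the Fourier basis. For a subset $F$ of an orthonormal basis, let $P_F$ project on its span. Call $F$ *small* if $|F|\le\eta m$.

There is an absolute constant $0<\eta\le1/64$ such that, for every $m\ge1/\eta$, some orthonormal basis $\mathcal B_1$ satisfies

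$$\|P_{F_1}P_{F_2}\|\le1/8\quad\text{for all small }F_1\subset\mathcal B_1,\ F_2\subset\mathcal B_2. \tag{9}$$

This is an estimate of Kashin's type [14]. To obtain it, rotate $\mathcal B_2$ by a Haar unitary $u$. For unit vectors $x,y$, the event $|\langle ux,y\rangle|>1/16$ has probability $(255/256)^{m-1}$. With $s=\lfloor\eta m\rfloor$, a union bound over $1/4$-nets shows that (9) fails with probability at most $\binom ms^29^{4s}(255/256)^{m-1}$. This is less than $1$ for small $\eta$.

A version for matrices is also needed. Let $F_r\subset\mathcal B_r$ be small, for $r=1,2,3$. On $m\times m$ matrices with the Hilbert–Schmidt norm, let $\mathsf D_r$ project on the matrices diagonal in $\mathcal B_r$. Let $\mathsf O_r$ project on the span of the $ee'^*$ with $e\ne e'$ in $F_r$, and put $\mathsf P_r=\mathsf D_r+\mathsf O_r$.

If $Z=P_FZP_F$, then $|\langle e,Ze\rangle|\le\|P_Fe\|\,\|Ze\|$. Hence $\|\mathsf D_1\mathsf O_2\|\le1/8$ by (9), and $\|\mathsf D_2\mathsf O_3\|\le\sqrt\eta\le1/8$. Also $\|\mathsf O_1\mathsf O_2\|\le1/64$ by (9), and $\mathsf D_2\mathsf D_3$ vanishes on traceless matrices. Splitting the middle factor gives

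$$\|\mathsf P_1\mathsf P_2\mathsf P_3\|\le1/2\quad\text{on traceless matrices}. \tag{10}$$

Finally, put $\mathcal N_r=\sum_{e\in\mathcal B_r}(I-\Pi_e)$. This operator counts the blocks of $\mathcal B_r$ which act nontrivially.

**Proposition 4.** *Let $m\ge1/\eta$ and $k_0$ be given. For all sufficiently large $\ell$, in every irreducible representation of degree $12m\le k\le k_0$,*

$$\mathcal N_1+\mathcal N_2+\mathcal N_3\ge\eta m/12.$$

*Proof.* The representation is realised in a tensor product of $k_+$ copies of $\mathbb C^m\otimes\mathbb C^\ell$ and $k_-$ conjugate copies, with $k_++k_-=k$. It lies in the range of the projection $\Theta$ on tensors all of whose contractions vanish [11]. Fix $k_\pm$ and form the algebra $\mathcal Q$ of these tensor products as $\ell\to\infty$.

For a plain factor $i$ and a conjugate factor $j$, let $w_{ij}$ project their $\mathbb C^\ell$ components on $\ell^{-1/2}\sum_xx\otimes\bar x$, the sum being over an orthonormal basis. Two distinct $w_{ij}$ commute if they share no index. Otherwise, their product has norm $1/\ell$.

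In $\mathcal Q$, the $w_{ij}$ therefore commute, and their joint spectral projections $w_\nu$ are indexed by partial matchings $\nu$ between plain and conjugate factors. Here $w_{ij}w_\nu$ equals $w_\nu$ if $(i,j)\in\nu$ and zero otherwise. The $w_\nu$ sum to $I$ and commute with every operator on the $\mathbb C^m$ components.

Let $\mathsf C_e$ be the Casimir operator of $G_e$, and $P_e^{(a)}$ the projection on $e$, or $\bar e$, in factor $a$. If $\mathsf E_{xy}$ denotes the derived action of $ee^*\otimes xy^*$, then

$$\mathsf C_e=\frac{\ell}{\ell^2-1}\Big[\sum_{x,y}\mathsf E_{xy}\mathsf E_{yx}-\frac1\ell\Big(\sum_x\mathsf E_{xx}\Big)^2\Big].$$

In the first sum, a single factor contributes $\ell P_e^{(a)}$. Two factors of the same kind contribute operators of norm at most one. Two factors of opposite kinds contribute $-2\ell P_e^{(i)}P_e^{(j)}w_{ij}$. Thus, in $\mathcal Q$,

$$\mathsf C_e\,w_\nu=w_\nu\Big[\sum_{a\text{ unmatched}}P_e^{(a)}+\sum_{(i,j)\in\nu}\big(P_e^{(i)}-P_e^{(j)}\big)^2\Big]. \tag{11}$$

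By Proposition 1, $\Pi_e=\max(0,I-2\mathsf C_e)$. The bracket in (11) has integer spectrum, so $\Pi_ew_\nu$ is $w_\nu$ times the projection on its kernel.

For $F_r\subset\mathcal B_r$, put $\Pi^{F_r}=\prod_{e\in\mathcal B_r\setminus F_r}\Pi_e$. On the range of $w_\nu$, this acts as $P_{F_r}$, or its conjugate, on each unmatched factor. It acts as $\mathsf P_r$ on each matched pair, whose $\mathbb C^m$ components form an $m\times m$ matrix. On the range of $w_\nu\Theta$, each of these matrices is traceless.

The number of unmatched factors plus the number of pairs is at least $k/2$. So (9) and (10) give, for small $F_r$,

$$\limsup_{\ell\to\infty}\big\|\Pi^{F_1}\Pi^{F_2}\Pi^{F_3}\Theta\big\|\le2^{-k/2}\le64^{-m}. \tag{12}$$

Let $Q_r$ be the spectral projection of $\mathcal N_r$ on $[0,\eta m]$. Then

$$Q_r=\sum_{F\subset\mathcal B_r\text{ small}}\Pi^F\prod_{e\in F}(I-\Pi_e),$$

which expands into at most $3^m$ terms $\pm\Pi^{F'}$ with $F'$ small. Since $(27/64)^m<1/2$, it follows from (12) that $\|Q_1Q_2Q_3\Theta\|\le1/2$ for large $\ell$. There are only finitely many choices of $k_\pm$.

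A unit vector $v$ of the representation thus has $\sum_r\|(I-Q_r)v\|\ge1/2$, and so $\sum_r\|(I-Q_r)v\|^2\ge1/12$. The claim follows from $\mathcal N_r\ge\eta m(I-Q_r)$. ∎

### 4.2. Large Casimir eigenvalues

Proposition 4 does not reach degrees which grow with $\ell$. For these, write $\mathbb C^m\otimes\mathbb C^\ell=\mathbb C^{2m}\otimes\mathbb C^{\ell/2}$ and let $K=SU(2m)$ act on the first factor. The point of the next proposition is its uniformity in $\ell$. Bounding a kernel projection by a function of a Casimir operator is an idea taken from [15].

**Proposition 5.** *Fix $m$. As $\kappa_\pi\to\infty$, uniformly in $\ell$, $e$ and $\pi\in\operatorname{Irr}_+(G)$,*

$$\Big\|\int_K\pi(u)\,\Pi_e\,\pi(u)^{-1}\,du\Big\|\longrightarrow0.$$

*Proof.* The integral does not depend on $e$. Write $\kappa=\kappa_\pi$. For a symmetric operator $P$ on $\mathfrak g$, put

$$A(P)=\frac1{\kappa d}\sum_{\alpha,\beta}P_{\alpha\beta}\,\pi(E_\alpha)^*\pi(E_\beta). \tag{13}$$

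The map $A$ is linear and positive, with $A(I)=I$. The first step is to show that, for orthogonal projections $P$ and $P'$,

$$\|[A(P),A(P')]\|\le8\kappa^{-1/2}+8\kappa^{-1}. \tag{14}$$

Let $a=d^{-1/2}\pi(E)$ and $b=d^{-1/2}\pi(E')$, where $E,E'$ run through orthonormal bases of the ranges of $P,P'$. With $z=[a,b]$,

$$[a^2,b^2]=2abz+2zba+[a,[z,b]].$$

The adjoint representation has $\kappa_{\rm ad}\le4$, by (5). For a unit vector $v$, completing the two bases gives

$$\sum_{a,b}\|bav\|^2\le\kappa^2,\qquad\sum_{a,b}\|zv\|^2\le\kappa_{\rm ad}\,\kappa.$$

The second bound holds because $d^{-2}\sum[E_\alpha,E_\beta]^{\otimes2}$ is an invariant tensor of trace $\kappa_{\rm ad}$. By Cauchy–Schwarz, $\sum abz$ and $\sum zba$ have norm at most $2\kappa^{3/2}$.

Next, $\sum_b[z,b]=d^{-1/2}\pi(\Psi E)$, where $\Psi=d^{-1}\sum_{E'}(\operatorname{ad}E')^2$ has norm at most $4$. Since $A(\Psi P\Psi)\le16$, Cauchy–Schwarz bounds the norm of $\sum[a,[z,b]]$ by $8\kappa$. Dividing by $\kappa^2$ proves (14).

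Now let $P_u$ project on the Lie algebra of $uG_eu^{-1}$. If $\mathfrak h$ is the space of traceless Hermitian matrices of size $\ell/2$, then

$$\mathfrak g=(\mathfrak{su}(2m)\otimes I)\oplus(\mathfrak u(2m)\otimes\mathfrak h),\qquad P_u=p_u\oplus(p'_u\otimes\mathrm{id}).$$

Here $p_u$ and $p'_u$ project on $\mathfrak{su}(\mathcal S)$ and $\mathfrak u(\mathcal S)$, for the plane $\mathcal S=u(e\otimes\mathbb C^2)$. They are analytic in $u$ and do not depend on $\ell$. As $u$ varies, their ranges span $\mathfrak{su}(2m)$ and $\mathfrak u(2m)$. Consequently

$$\int_KP_u\,du\ge c_mI,\qquad P_u=\sum_jf_j(u)P_{u_j},$$

where $c_m>0$, the finitely many $u_j\in K$ and the real analytic $f_j$ are all independent of $\ell$.

Take any sequence of pairs $(\ell,\pi)$ with $\kappa_\pi\to\infty$, and form its algebra $\mathcal Q$. By (14), the $A(P_u)$ and $I$ generate a commutative $C^*$-subalgebra. For each character $\chi$ of this subalgebra, $u\mapsto\chi(A(P_u))$ is analytic, has values in $[0,1]$, and has integral at least $c_m$. As $K$ is connected, it is positive almost everywhere. Hence

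$$\int_K\big(1-\chi(A(P_u))\big)^t\,du\downarrow0\quad\text{as the integer }t\to\infty.$$

By Dini's theorem, the convergence is uniform in $\chi$. So $\int_K(I-A(P_u))^t\,du$ tends to zero in $\mathcal Q$. Finally, $\pi(u)\Pi_e\pi(u)^{-1}$ projects on the kernel of $A(P_u)$, and is therefore at most $(I-A(P_u))^t$ for every $t$. ∎

### 4.3. The block design

The noises in each block come from the following theorem [3, Corollary 2.18]. There is an absolute $\gamma>0$ such that each $SU(\ell)$ contains $g_1,\dots,g_s$, with $s\le5400$, for which $s^{-1}\sum_j\pi(g_j)$ has norm at most $1-\gamma$ in every representation without invariant vectors. If $\Pi$ projects on the invariant vectors of an arbitrary representation, this gives

$$\sum_j\|\pi(g_j)v-v\|^2\ge2\gamma\|(I-\Pi)v\|^2. \tag{15}$$

With a view to discrete time, the result is proved for the truncated operator

$$H_\pi^\Lambda(Y)=\sum_i\min\big(-\pi(Y_i)^2,\Lambda\big)\le H_\pi(Y).$$

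Note that $H_\pi^\Lambda(tY)\ge t^2H_\pi^\Lambda(Y)$ for $0\le t\le1$. Also, by the spectral theorem,

$$\|\pi(\exp tY_i)v-v\|^2\le\max(t^2,4/\Lambda)\,\big\langle v,\min(-\pi(Y_i)^2,\Lambda)v\big\rangle. \tag{16}$$

**Proposition 6.** *There are absolute constants $c_2,C_2>0$ with the following property. For each $m\ge1/\eta$ there is $\Lambda=\Lambda(m)$ such that, for all $n$ large in terms of $m$, each of the three groups has a design $Y$ with at most $C_2m$ noises, $R(Y)\le I$, and*

$$H_\pi^\Lambda(Y)\ge c_2m\quad\text{for every irreducible }\pi\text{ with }\kappa_\pi\ge C_2m. \tag{17}$$

*Proof.* First let $G=SU(m\ell)$, with $\ell$ large and even. Write $g_j=\exp Y_j$, with $Y_j\in\mathfrak{su}(\ell)$ and $\|Y_j\|\le7$. Place a copy of the $Y_j$ in every block of each of the three bases. Add a pair $Z=(Z_1,Z_2)$ of norm at most $1$ which generates the Lie algebra of $K$ [16], chosen independently of $\ell$.

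The resulting design $Y$ has at most $Cm$ noises. It has $R(Y)\le C$, because the blocks of one basis are orthogonal. For $\Lambda\ge4$, (15) and (16) give

$$H_\pi^\Lambda(Y)\ge2\gamma(\mathcal N_1+\mathcal N_2+\mathcal N_3)+H_\pi^\Lambda(Z). \tag{18}$$

Let $\mathcal U\subset K$ be the set of products $\exp(t_1Z_{i_1})\cdots\exp(t_LZ_{i_L})$ with $\sum_j|t_j|\le m^{-1/2}$. By the Chow–Rashevskii theorem [17], $\mathcal U$ has positive Haar measure for some $L=L(m)$. Take $\Lambda=4L^2m$. For a unit vector $v$, (16) gives

$$\|\pi(u)v-v\|\le2m^{-1/2}\langle v,H_\pi^\Lambda(Z)v\rangle^{1/2},\qquad u\in\mathcal U.$$

Suppose $\langle v,H_\pi^\Lambda(Z)v\rangle\le m/64$. Then, for all $e$ and all $u\in\mathcal U$,

$$\|\Pi_ev\|\le\tfrac14+\|\Pi_e\pi(u)^{-1}v\|.$$

By Proposition 5, the mean square of the last term over $\mathcal U$ is at most $1/16$ once $\kappa_\pi\ge\kappa_0$, where $\kappa_0$ depends only on $m$. Then $\|\Pi_ev\|\le1/2$, and $\langle v,\mathcal N_1v\rangle\ge3m/4$. Whether or not the supposition holds, (18) gives $H_\pi^\Lambda(Y)\ge cm$ for $\kappa_\pi\ge\kappa_0$.

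If $13m\le\kappa_\pi\le\kappa_0$ and $\ell$ is large, Proposition 1 places the degree between $12m$ and $2\kappa_0$. Proposition 4 and (18) then give the same bound. Thus

$$H_\pi^\Lambda(Y)\ge cm\quad\text{on }SU(m\ell),\text{ whenever }\kappa_\pi\ge13m. \tag{19}$$

Now let $G$ be any of the three groups. It will be shown to contain at most $18$ subgroups $G_j\cong SU(m\ell)$ such that the projections $P_j$ on their Lie algebras satisfy $\sum_jP_j\ge I$.

Let $n'$ be the largest multiple of $8m$ not exceeding $n$. Choose three sets of $n'$ coordinates with pairwise disjoint complements, so that every pair of coordinates lies in one of them. The projections on the three corresponding subalgebras sum to at least $I$. This is clear entry by entry, except on the diagonal of $\mathfrak{su}(n)$. There it follows from the identity $\sum_a|x_a-\bar x|^2=s^{-1}\sum_{a<b}|x_a-x_b|^2$ for $s$ numbers with mean $\bar x$. This settles the case of $SU(n)$.

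The groups $SO(n')$ and $Sp(n')$ act on $\mathbb H^r$, with $r=n'/4$ and $r=n'$ respectively. For $a\in\{\mathbf i,\mathbf j,\mathbf k\}$, consider the complex structures

$$J_a=aI,\qquad J_a'=\operatorname{diag}(aI_{r/2},-aI_{r/2}).$$

The centraliser of each such $J$ is $U(n'/2)$ or $U(n')$ respectively, and its Lie algebra has centre $\mathbb RJ$. Conjugations by $J_{\mathbf i},J_{\mathbf j},J_{\mathbf k}$ are commuting involutions with product the identity. One of them is therefore trivial on each joint eigenspace, and the projections on their three centralisers sum to at least $I$.

Moreover, $J_a$ commutes with $J_a'$ and is orthogonal to it, so it lies in the special unitary part of the centraliser of $J'_a$. The projections on the six special unitary parts thus sum to at least $I$. Doing this for each coordinate set gives the $G_j$. In every case $\ell$ is even and tends to infinity with $n$.

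Each $G_j$ acts by one or two copies of its standard representation on a subspace of $V$ of dimension at least $N/2$, and trivially on the complement. The design of (19), placed in $G_j$, therefore still has $R\le C$. Also, with $A$ defined by (13) for $G$, the Casimir operator of $G_j$ in $\pi$ equals $t\kappa_\pi A(P_j)$ for some $t\ge1/2$.

Let $Q_j$ be the spectral projection of $A(P_j)$ on $[1/36,1]$. Since $A(P_j)\le Q_j+1/36$ and $\sum_jA(P_j)\ge I$, it follows that $\sum_jQ_j\ge1/2$. If $\kappa_\pi\ge936m$, the range of $Q_j$ is a sum of representations of $G_j$ with Casimir eigenvalue at least $13m$. By (19), the union of the designs has

$$H_\pi^\Lambda\ge cm\sum_jQ_j\ge cm/2.$$

Scaling by an absolute constant gives $R\le I$. ∎

## 5. The number of noises

### 5.1. Variance and spectral gap

The two designs are now combined. The block design receives a weight of order $\epsilon$, so that it barely disturbs the low degrees. The bound (17) is linear in the number of noises, so order $\epsilon^{-2}$ of them still lift all high degrees to order $1/\epsilon$.

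**Proposition 7.** *There is an absolute constant $C$ such that, for $0<\epsilon\le1/2$ and $n\ge n_0(\epsilon)$, each of $SO(n)$, $SU(n)$, $Sp(n)$ has a design $X$ satisfying (N2), with at most $C\epsilon^{-2}$ noises, for which*

$$|\sigma_X^2(f)-\sigma_\circ^2(f)|\le\epsilon\operatorname{Var}f\quad\text{for all real }f\in L^2(\mu). \tag{20}$$

*Proof.* Let the integer $p$ exceed a large absolute constant, and put

$$\theta=p^{-1/2},\qquad c_1=\frac1{32C_1^2},\qquad m=\lfloor c_1p/C_2\rfloor,\qquad b=100C_1.$$

For $n$ large in terms of $p$, take $X'$ from Proposition 3 and $Y$ from Proposition 6.

A small correction ensures (N2). Let

$$\Gamma=I-(1-b\theta)R(X')-\theta R(Y).$$

By (8) with $k=1$, $\|\Gamma-b\theta I\|\le b\theta/50$. The matrix $\Gamma$ is Hermitian over $\mathbb R$, $\mathbb C$ or $\mathbb H$, so it has an orthonormal eigenbasis $(v_a)$ with eigenvalues $t_a$. Divide this basis into groups of size $s\in\{3,4\}$. For $a\ne a'$ in a group whose eigenvalues have sum $\tau$, put

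$$\omega_{aa'}=\frac1{s-2}\Big(t_a+t_{a'}-\frac{\tau}{s-1}\Big).$$

These numbers are positive, and $\sum_{a'}\omega_{aa'}=t_a$. The matrices $\sqrt{\omega_{aa'}}\,(v_av_{a'}^*-v_{a'}v_a^*)$, for $a<a'$, lie in $\mathfrak g$, and each group has at most six. Adding together matrices from different groups gives a design $X''$ with at most six noises and $R(X'')=\Gamma$. Hence

$$X=\big(\sqrt{1-b\theta}\,X',\ \sqrt\theta\,Y,\ X''\big)$$

satisfies (N2) and has $q\le3p$ noises.

Suppose $\kappa_\pi\le c_1p$. The degree satisfies $k\le2\kappa_\pi\le p/(16C_1^2)$, so (8) applies and its right hand side is at most $\kappa_\pi/2$. By (5), the last two parts of $X$ contribute a positive operator of norm at most $C\theta k^2$. Since $\kappa_\pi\ge1/2$,

$$H_\pi(X)\ge\kappa_\pi/4,\qquad\|H_\pi(X)-\kappa_\pi\|\le C\theta\kappa_\pi^2. \tag{21}$$

Together these give $\|H_\pi(X)^{-1}-\kappa_\pi^{-1}\|\le C\theta$.

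Suppose instead $\kappa_\pi>c_1p$. Then (17) applies, and

$$H_\pi(X)\ge H_\pi^\Lambda(X)\ge\theta c_2m\ge c/\theta. \tag{22}$$

Both $H_\pi(X)^{-1}$ and $\kappa_\pi^{-1}$ are now at most $C\theta$.

By (4), $\operatorname{err}(X)\le Cp^{-1/2}$. It remains to take $p$ to be a sufficiently large absolute multiple of $\lceil\epsilon^{-2}\rceil$. ∎

For the spectral gap, no error at all is necessary.

**Proposition 8.** *There is an absolute constant $q_0$ such that, for every $n\ge5$, each of the three groups has a design with at most $q_0$ noises which maximises the spectral gap among all designs satisfying (N1).*

*Proof.* For large $n$, take the design of Proposition 7 with $\epsilon=1/2$. In degree one, $H_\pi(X)=I=H_\pi(X^\circ)$ by (N2). In higher degrees, Proposition 1 gives $\kappa_\pi\ge3/2$ for large $n$. Then (4) gives $H_\pi(X)^{-1}\le2/3+1/8<1$. So $X$ and $X^\circ$ both have gap $1/2$, which is maximal by Proposition 2. For the finitely many remaining $n$, use $X^\circ$. ∎

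### 5.2. Discrete time

A Brownian path contains infinitely many random numbers. The saving would be illusory if the step size of a simulation had to shrink as $n$ grows. Proposition 9 shows that it does not.

Consider the random walk

$$W_{j+1}=W_j\exp\big(\sqrt{qh}\,\xi_jX_{i_j}\big), \tag{23}$$

where the $\xi_j$ are standard Gaussian, the $i_j$ are uniform on $\{1,\dots,q\}$, and all are independent. Let $\sigma_h^2(f)$ be the limit of $T$ times the variance of the average of $f$ over $\lfloor T/h\rfloor$ stationary steps.

**Proposition 9.** *For $0<\epsilon\le1/2$ and $n\ge n_0(\epsilon)$, the design of Proposition 7 can be chosen so that (20) also holds with $\sigma_h^2$ in place of $\sigma_X^2$, for all $0<h\le h_0(\epsilon)$. The bound $h_0(\epsilon)>0$ does not depend on $n$.*

*Proof.* In the representation $\pi$, the transition operator of (23) is $I-\frac h2\tilde H_\pi$, where

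$$\tilde H_\pi=\sum_i\phi\big(-\pi(X_i)^2\big),\qquad\phi(t)=\frac2{qh}\big(1-e^{-qht/2}\big).$$

Summing the autocovariances shows that $\sigma_h^2$ is the quadratic form given by $4\tilde H_\pi^{-1}-hI$.

If $\kappa_\pi\le c_1p$, then $-\pi(X_i)^2\le p^2$ by (5). As $0\le t-\phi(t)\le qht^2/4$, it follows that $\|\tilde H_\pi-H_\pi(X)\|\le q^2p^4h/4$. For $h$ small in terms of $p$, (21) therefore holds for $\tilde H_\pi$ with other absolute constants.

If $qh\Lambda\le2$, then $\phi(t)\ge\frac12\min(t,\Lambda)$. So (22) gives $\tilde H_\pi\ge c/\theta$ when $\kappa_\pi>c_1p$.

The total error is at most $C\theta+h$. Since $\Lambda$ depends only on $p$, and $q\le3p$, the claim follows by choosing first $p$ and then $h_0$. ∎

## 6. Discussion

Propositions 2 and 7 answer the question of 1.1 in high dimension. For $0<\epsilon\le1/2$ and $n$ large in terms of $\epsilon$, the least number of noises for which (N1) and $\operatorname{err}(X)\le\epsilon$ can hold lies between $\epsilon^{-2}/145$ and $C\epsilon^{-2}$. By (4), this is also the number of vector fields a sub-Laplacian needs for its inverse to approximate that of the Laplacian in operator norm.

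The results concern asymptotic variance and the consumption of random numbers. They do not bound the time needed to forget a deterministic initial condition, or the cost of the matrix operations in (23). The constants are far too large for direct use.

Two problems remain open. The threshold $n_0(\epsilon)$ rests on the compactness argument of Proposition 5 and has not been estimated. Using the full design below this threshold shows that some number of noises depending only on $\epsilon$ suffices for every $n$, but it is not proved that $C\epsilon^{-2}$ does. It would also be useful to know whether the Gaussian design of Section 3 achieves (20) on its own, without the blocks.

## References

[1] SAID, S. AND MANTON, J. H. (2012). Brownian processes for Monte Carlo integration on compact Lie groups. *Stoch. Anal. Appl.* **30**.

[2] PICCIONI, M. AND SCARLATTI, S. (1994). An iterative Monte Carlo scheme for generating Lie group valued random variables. *Adv. Appl. Prob.* **26**, 616–628.

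[3] ANSHU, A., BALASUBRAMANIAN, S., HAFERKAMP, J., HARROW, A. W. AND TAN, X. (2026). Depth-1 expanders on the unitary group and applications. arXiv:2609.01605.

[4] KASSABOV, M. (2007). Universal lattices and unbounded rank expanders. *Invent. Math.* **170**, 297–326.

[5] BAER, T. AND HAAH, J. (2026). Random unitary circuits with constant spectral gap. arXiv:2607.20919.

[6] BOUTONNET, R., IOANA, A. AND SALEHI GOLSEFIDY, A. (2017). Local spectral gap in simple Lie groups and applications. *Invent. Math.* **208**, 715–802.

[7] LI, Z. (2026). Unstructured random circuits form unitary designs quickly. arXiv:2612.28380.

[8] HASTINGS, M. B. (2007). Random unitaries give quantum expanders. *Phys. Rev. A* **76**, 032315.

[9] PISIER, G. (2014). Quantum expanders and geometry of operator spaces. *J. Eur. Math. Soc.* **16**, 1183–1219.

[10] BATSON, J., SPIELMAN, D. A. AND SRIVASTAVA, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* **41**, 1704–1721.

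[11] GOODMAN, R. AND WALLACH, N. R. (2009). *Symmetry, representations, and invariants*, Springer.

[12] HAAGERUP, U. AND THORBJØRNSEN, S. (1999). Random matrices and K-theory for exact C\*-algebras. *Doc. Math.* **4**, 341–450.

[13] PISIER, G. (2014). Random matrices and subexponential operator spaces. *Israel J. Math.* **203**, 223–273. arXiv:1212.2053.

[14] KASHIN, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* **41**, 334–351.

[15] HAAH, J., LIU, Y. AND TAN, X. (2024). Efficient approximate unitary designs from random Pauli rotations. arXiv:2402.05239.

[16] KURANISHI, M. (1951). On everywhere dense imbedding of free groups in Lie groups. *Nagoya Math. J.* **2**, 63–71.

[17] JURDJEVIC, V. (1997). *Geometric control theory*, Cambridge University Press.
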